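# Representation of Feasible Sets by Receding and Retracting Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

Tseng and Ozdaglar proved the existence of global minima when each constraint function recedes or retracts along its asymptotic directions. We ask which sets can be described by such constraints. For a nonempty closed semialgebraic set, convex or not, we show that three properties are equivalent: the set is described by finitely many real-valued constraints of this kind; each of its linear images is closed and recedes along its own asymptotic directions; and each linear program over it with finite value has a norm-penalized version with a global minimum for all large penalty parameters. In particular, every semialgebraic closed convex set without flat asymptotes has such a description, although nonconvex constraints may be unavoidable. Semialgebraicity cannot be dropped. We also characterize, among all nonempty sets, the linear images of finite systems $h_i(A_ix)+b_i^Tx+c_i\le0$, where each $h_i$ is real-valued, lower semicontinuous and coercive (superlinearly so if $b_i\neq0$).

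**Key words.** Solution existence, recession directions, closed linear images, flat asymptotes, penalty methods, semialgebraic sets.

## 1 Introduction

We study the feasible set of the problem

$$\text{minimize } f_0(x)\quad\text{subject to}\quad x\in S=\{x\in\mathbb R^n\mid f_i(x)\le0,\ i=1,\dots,r\},\tag{P}$$

where $f_1,\dots,f_r$ are real-valued and lower semicontinuous (lsc). If $S$ is unbounded, a finite optimal value need not be attained. The usual guarantees of attainment place conditions on the functions $f_i$. Our question is which sets $S$ can be written so that these conditions hold.

Following Frank and Wolfe [8], attainment was proved for convex quadratic constraints and suitable objectives by Luo and Zhang [12], for convex polynomial programs by Belousov and Klatte [3], and for a general class of convex functions by Auslender [2]. Tseng and Ozdaglar [18] unified these results and extended them to nonconvex programs. They require each $f_i$ either to recede or to retract along each of its asymptotic directions. Their main nonconvex examples have the form

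$$f_i(x)=h_i(A_ix)+b_i^Tx+c_i,\tag{1}$$

with $h_i$ suitably coercive. Related set intersection theorems are given in [4], and recent results for indefinite quadratic objectives in [6], [11].

The closest converse results concern convex sets. Mirkil [14] showed that a convex cone with closed projections is polyhedral. Klee [10] showed that a convex set has closed projections exactly when it has no flat asymptote. Martínez-Legaz, Noll and Sosa [13, Thm. 1] showed that this is also equivalent to attainment for all quasi-convex quadratic objectives that are bounded below. For the sum of a compact convex set and a closed convex cone, they showed that it forces the cone to be polyhedral [13, Thm. 2]. Outside such special classes, these criteria do not yield a finite system of constraints. To our knowledge, it has not been asked whether the conditions of [18] can always be met by changing the description of the set.

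We prove two representation theorems. The first, in Sec. 3, concerns nonempty closed semialgebraic sets. It shows that such a set has a description satisfying the conditions of [18] if and only if the norm penalty method is well defined for every linear program over it with finite value. It also gives an equivalent geometric condition on the linear images of the set. The main step is a counting lemma, valid without convexity, which bounds the number of cylinders obtained by sweeping the set along asymptotic directions. The second theorem, in Sec. 4, is of Minkowski–Weyl type and does not assume semialgebraicity. It identifies the linear images of systems of the form (1), where the $h_i$ are real-valued and lsc but may be discontinuous. In Sec. 5 we apply both theorems to convex sets and to spectrahedra.

Regarding notation, $\|\cdot\|$ is the Euclidean norm, $\|\cdot\|_1$ is the 1-norm, $y_+$ is the componentwise positive part of $y$, and $\mathbb N=\{0,1,\dots\}$. For $S\subseteq\mathbb R^n$, we write

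$$S_\infty=\{d\mid x^k/t^k\to d\text{ for some }x^k\in S,\ t^k\to\infty\},\qquad L_S=\{v\mid S+\mathbb Rv=S\}.$$

The *horizon cone* $S_\infty$ is closed, and we call its elements the asymptotic directions of $S$. The set $L_S$ is a subspace. We use two facts about semialgebraic sets [5, Chap. 2]. Sets defined from them by first-order formulas are semialgebraic, and a semialgebraic subset of $\mathbb R$ is a finite union of points and intervals. In particular, a countable semialgebraic set is finite.

## 2 Sets Receding Along Asymptotic Directions

We begin with the notions of [18, Defs. 3–5].

**Definition 1** A vector $d$ is an *asymptotically nonpositive direction* (AND) of $f:\mathbb R^n\to\mathbb R$ if some sequence satisfies

$$\limsup_{k\to\infty} f(x^k)\le0,\qquad\|x^k\|\to\infty,\qquad x^k/\|x^k\|\to d.$$

The function $f$ *retracts* along $d$ if every such sequence satisfies $f(x^k-d)\le\max\{0,f(x^k)\}$ for all large $k$. It *recedes below 0* along $d$ on a set $X$ if, for each $x\in X$, we have $f(x+\alpha d)\le0$ for all large $\alpha$.

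**Assumption 1** The function $f:\mathbb R^n\to\mathbb R$ is lsc and, for each AND $d$ of $f$,

either (i) $f$ recedes below 0 along $d$ on $\mathbb R^n$,

or (ii) $f$ retracts along $d$ and recedes below 0 along $d$ on $\{x\mid f(x)\le0\}$.

This is what [18, Assumption 1(a)] asks of a constraint function. Part (b) of that assumption requires the domain of each constraint function to contain $\{x\mid f_0(x)\le0\}$. We want descriptions that can be used with any objective, including $f_0=0$, so we take the constraint functions to be real-valued. By [18, Prop. 1], if $f_0,f_1,\dots,f_r$ satisfy Assumption 1 and (P) has optimal value 0, then (P) has a global minimum.

Next we introduce the corresponding notions for sets. The first two appear, under other names, in [4].

**Definition 2** A set $S$ *recedes* along $d$ if, for each $x\in S$, we have $x+\alpha d\in S$ for all large $\alpha$. It *absorbs* $d$ if this holds for each $x\in\mathbb R^n$. It is *cylindrical* along $d$ if $d\notin\big((S+\mathbb Rd)\setminus S\big)_\infty$.

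**Definition 3** A nonempty set $S$ is *fully receding* if every linear image $Y$ of $S$ is closed and recedes along every $d\in Y_\infty$. It is *polyhedrally receding* if every linear image $Y$ is closed, $Y_\infty$ is a polyhedral cone, and $Y+Y_\infty=Y$.

Nonempty polyhedra are polyhedrally receding, and polyhedrally receding sets are fully receding. Both properties can be checked on a special family of sets.

**Definition 4** The family $\mathcal Z(S)$ of *cylinders* of $S$ is the smallest family that contains $S$ and contains $Z+\mathbb Rd$ whenever it contains $Z$ and $d\in Z_\infty$.

Every cylinder satisfies $Z=S+L_Z$. The step from $Z$ to $Z+\mathbb Rd$ either changes nothing or increases $\dim L_Z$, so every cylinder is reached in at most $n$ steps.

**Lemma 1** A nonempty set $S$ is fully receding if and only if every $Z\in\mathcal Z(S)$ is closed and recedes along every $d\in Z_\infty$. It is polyhedrally receding if and only if every $Z\in\mathcal Z(S)$ is closed, $Z_\infty$ is polyhedral, and $Z+Z_\infty=Z$.

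**Proof.** Let $Y$ be the orthogonal projection of $S$ onto $L_Z^\perp$. Then $Z=Y+L_Z$ and $Z_\infty=Y_\infty+L_Z$, which gives necessity in both statements.

For sufficiency, fix a linear mapping $A$. Among the cylinders $Z$ with $A(Z)=A(S)$, choose one for which $\dim L_Z$ is largest. If $d\in Z_\infty\cap\ker A$, then $Z+\mathbb Rd$ is another such cylinder, so $d\in L_Z$. Put $M=L_Z\cap\ker A$ and $Z'=Z\cap M^\perp$. Then $A(Z')=A(S)$ and $Z'_\infty\cap\ker A\subseteq M\cap M^\perp=\{0\}$. Hence there is a $\kappa$ with $\|x\|\le\kappa(1+\|Ax\|)$ on the closed set $Z'$. It follows that $A(S)$ is closed and that $A(S)_\infty\subseteq A(Z_\infty)$. The reverse inclusion is immediate. Thus $A(S)=A(Z)$ and $A(S)_\infty=A(Z_\infty)$, so the required properties pass from $Z$ to $A(S)$. ■

In particular, the cylinders of a fully or polyhedrally receding set have the same property. The following example shows that the two properties differ.

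**Example 1** Let $S=\{(x,t)\in\mathbb R^2\times\mathbb R\mid t\ge0,\ \|x\|\le t+\sqrt t\}$. Its horizon cone is the circular cone $\|x\|\le t$. It absorbs every nonzero vector of this cone, so it is continuous in the sense of [9]. Its only cylinders are $S$ and $\mathbb R^3$. Hence $S$ is fully receding but not polyhedrally receding.

**Lemma 2** The class of fully receding sets is closed under linear images, finite products and nonempty finite intersections. So is the class of polyhedrally receding sets.

**Proof.** The claim for images follows from the definition. If $Z$ recedes along $d$, then $x\in Z+\mathbb Rd$ exactly when $x+\alpha d\in Z$ for all large $\alpha$. So if $Z_1$ and $Z_2$ recede along $d$, then their intersection does too, and

$$(Z_1\cap Z_2)+\mathbb Rd=(Z_1+\mathbb Rd)\cap(Z_2+\mathbb Rd).\tag{2}$$

Let $S_1,S_2$ be fully receding, with $S_1\cap S_2\ne\emptyset$. By (2) and induction, every cylinder of $S_1\cap S_2$ has the form $Z_1\cap Z_2$ with $Z_i\in\mathcal Z(S_i)$, and it recedes along its asymptotic directions. In the polyhedrally receding case, also $(Z_1\cap Z_2)_\infty=(Z_1)_\infty\cap(Z_2)_\infty$. Lemma 1 now gives the claim for intersections. The claim for products follows, since the cylinders of $S\times\mathbb R^k$ are the sets $Z\times\mathbb R^k$ with $Z\in\mathcal Z(S)$. ■

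The next lemma translates Assumption 1 into the following property of a set $T$:

$$\text{for each } d\in T_\infty,\ \ T\text{ absorbs }d,\text{ or }T\text{ recedes and is cylindrical along }d.\tag{3}$$

**Lemma 3** If $f$ satisfies Assumption 1 and $T=\{x\mid f(x)\le0\}$ is nonempty, then $T$ satisfies (3). Every nonempty closed set satisfying (3) is fully receding.

**Proof.** It suffices to check (3) for a unit vector $d\in T_\infty$. Such a vector is an AND of $f$. In case (i), $T$ absorbs $d$. In case (ii), $T$ recedes along $d$, and we consider

$$U_\epsilon=\{x\mid d^Tx>1/\epsilon,\ \|x-(d^Tx)d\|<\epsilon\, d^Tx\}.$$

For some $\epsilon>0$, we have $x-d\in T$ for all $x\in T\cap U_\epsilon$. Otherwise, counterexamples $x^k\in T\cap U_{1/k}$ would contradict retraction. Let $x\in(T+\mathbb Rd)\cap U_\epsilon$. The points $x+jd$, $j\in\mathbb N$, all lie in $U_\epsilon$, and they lie in $T$ for large $j$. Stepping back one unit at a time gives $x\in T$. Every sequence with $x^k/t^k\to d$ and $t^k\to\infty$ eventually lies in $U_\epsilon$, so $T$ is cylindrical along $d$.

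Now let $T$ be any nonempty closed set satisfying (3), let $d\in T_\infty$, and put $Z=T+\mathbb Rd$. By Lemma 1, it suffices to show that $Z$ is closed and satisfies (3). If $T$ absorbs $d$, then $Z=\mathbb R^n$. Otherwise, $d$ lies outside the closed set $\Delta=(Z\setminus T)_\infty$. For every bounded $B\subseteq Z$, we then have $B+\alpha d\subseteq T$ for large $\alpha$. Since $T$ is closed, so is $Z$.

Fix $e\in Z_\infty$, scaled so that $d'=d+e\notin\Delta$. Since $d\in L_Z$, we have $d'\in Z_\infty$, and hence $d'\in T_\infty$. Therefore $T$ recedes along $d'$, and so $Z$ recedes along both $d'$ and $e$. If $T$ absorbs $d'$, then $Z$ absorbs $e$.

It remains to treat the case where $T$ is cylindrical along $d'$. For $z\in Z$ and large $\alpha$, the point $z+\alpha d'$ lies in $Z$, and hence in $T$ because $d'\notin\Delta$. Thus

$$Z+\mathbb Re=Z+\mathbb Rd'=T+\mathbb Rd'.$$

Suppose that $x^k\in Z+\mathbb Re$ and $x^k/t^k\to e$, with $t^k\to\infty$. Then $x^k+t^kd\in T+\mathbb Rd'$ and $(x^k+t^kd)/t^k\to d'$. For large $k$ this gives $x^k+t^kd\in T$, so $x^k\in Z$. Hence $Z$ is cylindrical along $e$. ■

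## 3 Main Representation Result

We will describe a fully receding set by one constraint for each of its cylinders. The difficulty is that the asymptotic directions usually form a continuum, and each could produce a different cylinder. The next lemma rules this out. Its measure argument is in the spirit of the bound of Anderson and Klee [1] on the singular sets of convex functions, but it uses no convexity.

**Lemma 4** If $S$ is fully receding, then $\mathcal Z(S)$ is countable. If $S$ is also semialgebraic, then $\mathcal Z(S)$ is finite.

**Proof.** Cylinders of $S$ are again fully receding, and they are semialgebraic if $S$ is. Each is reached in at most $n$ steps. So it suffices to count the sets $Z=S+\mathbb Rd$ with $d\in S_\infty$. Since $Z=S+L_Z$, it suffices to count the subspaces $L_Z$.

The function $\phi=\operatorname{dist}(\cdot,S)$ is Lipschitz, hence differentiable almost everywhere. For a subspace $V\subseteq\mathbb R^n$, let $\Omega_V$ be the set of $(y^1,\dots,y^n)\in(\mathbb R^n)^n$ such that the gradients $\nabla\phi(y^1),\dots,\nabla\phi(y^n)$ exist and span $V$. These are pairwise disjoint Borel sets, so only countably many have positive Lebesgue measure. We show that $\Omega_V$ has positive measure for $V=L_Z^\perp$.

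Let $\psi=\operatorname{dist}(\cdot,Z)$. Since $Z$ is closed, $\psi$ is constant along a vector $v$ exactly when $v\in L_Z$. In particular, $\nabla\psi\in L_Z^\perp$ wherever this gradient exists. If $V'$ is a proper subspace of $L_Z^\perp$, then $\nabla\psi\notin V'$ on a set of positive measure. Otherwise, a nonzero $v\in L_Z^\perp$ orthogonal to $V'$ would satisfy $v^T\nabla\psi=0$ almost everywhere, and the Lipschitz function $\psi$ would be constant along $v$. Choosing the points one at a time and applying Fubini's theorem, we find that

$$\Omega=\{(y^1,\dots,y^n)\mid\nabla\psi(y^1),\dots,\nabla\psi(y^n)\text{ exist and span }L_Z^\perp\}$$

has positive measure.

We have $\phi\ge\psi$ everywhere. Given $y$, let $z$ be a nearest point of $Z$. For all large $j$, we have $z+jd\in S$, and so

$$\phi(y+jd)\le\|y-z\|=\psi(y)=\psi(y+jd).$$

Thus $\phi-\psi$ attains its minimum at $y+jd$. For almost every $y$, the function $\psi$ is differentiable at $y$ and $\phi$ is differentiable at all the points $y+jd$, $j\in\mathbb N$. For such $y$, we get $\nabla\phi(y+jd)=\nabla\psi(y)$ for all large $j$. Hence $\Omega$ is covered, up to a null set, by the translates $\Omega_{L_Z^\perp}-j(d,\dots,d)$, $j\in\mathbb N$. Therefore $\Omega_{L_Z^\perp}$ has positive measure.

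If $S$ is semialgebraic, the orthogonal projectors onto the subspaces $L_{S+\mathbb Rd}$, $d\in S_\infty$, form a semialgebraic set of matrices. This set is countable, hence finite. ■

The next lemma shows that one constraint separates a set from the intersection of its larger cylinders.

**Lemma 5** Let $Z$ be fully receding, and let

$$W=\bigcap_{d\in Z_\infty\setminus L_Z}(Z+\mathbb Rd),$$

with $W=\mathbb R^n$ if there is no such $d$. Then there is a closed set $T_Z$ such that $Z=T_Z\cap W$, $T_Z+L_Z=T_Z$, and $T_Z$ absorbs every $d\in(T_Z)_\infty\setminus L_Z$. If $Z$ is semialgebraic, so is $T_Z$.

**Proof.** Put $K=Z_\infty$ and $L=L_Z$. Define $T_Z=Z\cup T'$, where

$$T'=\{x\mid\operatorname{dist}(x,W)\operatorname{dist}(x,L)\ge1,\ \ \operatorname{dist}(x,K)^2\le\operatorname{dist}(x,L)\}.$$

The set $T'$ is closed and disjoint from $W$, and $Z\subseteq W$. Hence $T_Z\cap W=Z$. The sets $W$, $K$ and $L$ are invariant under translation by $L$, so $T_Z$ is too. On $T'$ we have $\operatorname{dist}(x,K)\le\|x\|^{1/2}$, which gives $(T_Z)_\infty=K$.

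Let $d\in K\setminus L$ and $x\in\mathbb R^n$. If $x\in Z+\mathbb Rd$, then $x+\alpha d\in Z$ for large $\alpha$. Otherwise, since $Z+\mathbb Rd$ is closed, we have for all $\alpha\ge0$

$$\operatorname{dist}(x+\alpha d,W)\ge\operatorname{dist}(x,Z+\mathbb Rd)>0,\qquad\operatorname{dist}(x+\alpha d,K)\le\|x\|.$$

Also $\operatorname{dist}(x+\alpha d,L)\to\infty$ as $\alpha\to\infty$. So $x+\alpha d\in T'$ for large $\alpha$, and $T_Z$ absorbs $d$. Finally, $T_Z$ is defined from $Z$ by a first-order formula. ■

To state the main result, consider a linear program over $S$ and its penalized version:

$$\text{minimize }c^Tx\quad\text{subject to}\quad x\in S,\ Ax\le u,\tag{LP}$$

$$\text{minimize }c^Tx+\rho\|(Ax-u)_+\|\quad\text{subject to}\quad x\in S.\tag{LP$_\rho$}$$

**Proposition 1 (Representation of Feasible Sets)** For a nonempty closed semialgebraic set $S\subseteq\mathbb R^n$, the following are equivalent.

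(a) $S=\{x\mid f_i(x)\le0,\ i=1,\dots,r\}$ for finitely many functions $f_i$ satisfying Assumption 1.

(b) $S$ is fully receding.

(c) For all $c,A,u$ such that (LP) has a finite optimal value, (LP$_\rho$) has a global minimum for all large $\rho$.

When these hold, every (LP) with finite optimal value has a global minimum, and the optimal value of (LP$_\rho$) tends to that of (LP) as $\rho\to\infty$. Moreover, the $f_i$ in (a) can be chosen Lipschitz and semialgebraic, and such that along each of its ANDs, $f_i$ either is constant or recedes below 0 on $\mathbb R^n$.

**Proof.** (a) ⇒ (b). This follows from Lemmas 3 and 2.

(b) ⇒ (a). By Lemma 4, $\mathcal Z(S)$ is finite. By Lemma 5 and downward induction on $\dim L_Z$, every $Z\in\mathcal Z(S)$ is the intersection of the sets $T_{Z'}$ with $Z'\in\mathcal Z(Z)$. In particular,

$$S=\{x\mid\operatorname{dist}(x,T_Z)\le0\ \text{ for all }Z\in\mathcal Z(S)\}.$$

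Each function $\operatorname{dist}(\cdot,T_Z)$ is Lipschitz and semialgebraic, and each of its ANDs $d$ lies in $(T_Z)_\infty$. If $d\in L_Z$, the function is constant along $d$, so case (ii) of Assumption 1 holds. Otherwise $T_Z$ absorbs $d$, so case (i) holds.

(b) ⇒ (c). We use the standard value-function argument for sharp augmented Lagrangians (cf. [17, Sec. 11K]). Let (LP) have finite value $v$, and let $A$ have $m$ rows. The set

$$E=\{(y,t)\mid Ax\le y\text{ and }c^Tx\le t\text{ for some }x\in S\}$$

is a linear image of $S\times\mathbb R^{m+1}_+$, so it is fully receding by Lemma 2. Since $E$ is closed, $(u,v)\in E$, and (LP) has a global minimum.

We have $(0,-1)\notin E_\infty$, since otherwise $(u,v-\alpha)\in E$ for large $\alpha$. Hence there is a $\kappa>0$ such that

$$t\ge-\kappa(1+\|y-u\|)\qquad\text{for all }(y,t)\in E.$$

Indeed, points violating this with $\kappa=k$ would satisfy $(y^k,t^k)/|t^k|\to(0,-1)$ and $|t^k|\to\infty$. So for $\rho>\kappa$, the function $t+\rho\|y-u\|$ has compact level sets on $E$. It attains its minimum over $E$ at some $(y^\rho,t^\rho)$. This minimum equals the optimal value of (LP$_\rho$), and a corresponding $x\in S$ solves (LP$_\rho$).

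The minimum is at most $v$. So as $\rho\to\infty$, we have $y^\rho\to u$, and $t^\rho$ stays bounded. Every cluster point $(u,t)$ lies in $E$ and therefore has $t\ge v$. Hence the optimal value of (LP$_\rho$) tends to $v$.

(c) ⇒ (b). Let $Y=B(S)$, where $B$ is a matrix with $m$ rows. Suppose that $Bx^k\to y$ with $x^k\in S$. After passing to a subsequence and changing the signs of some coordinates, we may assume that $Bx^k\ge y$. Let $\mathbf 1$ be the vector of ones. The problem of minimizing $\mathbf 1^TBx$ subject to $x\in S$ and $Bx\ge y$ has value $\mathbf 1^Ty$. With $w=Bx-y$, its penalized objective exceeds $\mathbf 1^Ty$ by

$$\mathbf 1^Tw+\rho\|(-w)_+\|\ \ge\ \|w_+\|+(\rho-\sqrt m)\|(-w)_+\|.$$

For $\rho>\sqrt m$, this excess is positive unless $w=0$, and it tends to 0 along $x^k$. A global minimum therefore satisfies $Bx=y$. So $Y$ is closed.

Now suppose that $Y$ does not recede along some unit vector $d\in Y_\infty$. Then for some $y\in Y$, the semialgebraic set $\{\alpha\mid y+\alpha d\in Y\}$ contains no interval $[\bar\alpha,\infty)$, so it is bounded above. Let $P$ be the orthogonal projector onto $d^\perp$. The problem of minimizing $-d^TBx$ subject to $x\in S$ and $\pm P(Bx-y)\le0$ then has a finite value. Its penalized objective is

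$$-d^TBx+\rho\|P(Bx-y)\|.$$

Choose $x^k\in S$ and $t^k\to\infty$ with $Bx^k/t^k\to d$. The penalized objective at $x^k$, divided by $t^k$, tends to $-1$. Thus the penalized problem is unbounded for every $\rho$, contradicting (c). ■

We discuss the consequences and the limits of Prop. 1 below. The examples use one observation. Suppose that $S$ has a description as in (a), and put $T_i=\{x\mid f_i(x)\le0\}$. For $d\in S_\infty$, let $I(d)$ be the set of indices $i$ such that $T_i$ does not absorb $d$. Write $S_I=\bigcap_{i\in I}T_i$. By (2), $S+\mathbb Rd=\bigcap_{i\in I(d)}(T_i+\mathbb Rd)$, so (3) gives

$$S_{I(d)}\subseteq S+\mathbb Rd,\qquad d\notin\big((S+\mathbb Rd)\setminus S_{I(d)}\big)_\infty.\tag{4}$$

1. Condition (c) involves only linear data, but through (a) it gives existence for all the objectives covered by [18]. For instance, suppose that $S$ satisfies the conditions of Prop. 1 and that a polynomial $g$ is quasi-convex on a polyhedral set $X$. Then $\inf_{S\cap X}g$ is attained whenever it is finite, by [18, Prop. 1, Remark 2 and Lemma 5].

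2. For nonconvex sets, attainment in (LP) is weaker than (c). On the parabola $\{x\in\mathbb R^2\mid x_2=x_1^2\}$, every (LP) minimizes a polynomial in $x_1$ over a closed set, so a finite value is attained. But the parabola does not recede along $(0,1)$.

3. By Lemma 2, a linear image of a semialgebraic set satisfying (a) again satisfies (a). So variables can be eliminated without leaving the class. This fails if the constraint functions must be convex, or even quasi-convex.

   **Example 2** Let $S=\{x\in\mathbb R^3\mid x_2\ge0,\ x_3\ge x_1^2-\sqrt{x_2}\}$. This is the projection of the convex quadratic system $x_1^2-w\le x_3$, $w^2\le x_2$. These constraints satisfy Assumption 1 by [18, Lemma 6], so $S$ satisfies (a).

   Suppose that $S$ has a description as in (a) with every $T_i$ convex. Take $d=(0,0,1)$, so that $S+\mathbb Rd=\{x\mid x_2\ge0\}$. By (4), there is a $k$ such that $S_{I(d)}$ contains every point of this halfspace within distance 1 of $(k,0,k^2)$. The intersection $T$ of the remaining $T_i$ is convex and absorbs $d$. Hence $g(s)=\inf\{t\mid(k,s,t)\in T\}$ is convex on $\mathbb R$ and nowhere $+\infty$. But $g(s)=k^2-\sqrt s$ for small $s\ge0$, and such a convex function cannot have infinite slope at 0.

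4. The implications (a) ⇒ (b) ⇒ (c) hold for every nonempty closed set. The others use only the two facts about semialgebraic sets recalled in Sec. 1, so they extend to sets definable in an o-minimal expansion of the real field. Without some such hypothesis, (b) does not imply (a), even for convex sets.

   **Example 3** Let $\theta_1,\theta_2,\dots$ be distinct and dense in $[0,2\pi)$. Put
   $$p^k=(\cos\theta_k,\sin\theta_k,-1),\qquad H_k=\{x\mid(p^k)^Tx\le k\},\qquad S=\bigcap_kH_k.$$
   Every point lies in all but finitely many $H_k$. So if $Z$ is the intersection of some of the $H_k$ and $d\in Z_\infty$, then $Z+\mathbb Rd$ is the intersection of those among them with $(p^k)^Td=0$. By Lemma 1, $S$ is fully receding. For $d^k=(\cos\theta_k,\sin\theta_k,1)$, we get $S+\mathbb Rd^k=H_k$.

   Suppose that (a) holds, and that $I(d^l)=I(d^k)=I$ with $l\ne k$. If $x\notin H_l$, then $x+\alpha d^l\in H_k\setminus H_l$ for large $\alpha$. By (4), $S_I\subseteq H_l$. Hence $d^l$ lies in the closed set $(H_k\setminus S_I)_\infty$, which by (4) does not contain $d^k$. So each set $\{\theta_k\mid I(d^k)=I\}$ consists of isolated points and is nowhere dense. There are only finitely many such sets, which contradicts the density of the $\theta_k$.

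5. The number $r$ in (a) cannot be bounded in terms of $n$, already for $n=4$.

   **Example 4** Let $a_1,\dots,a_m\in\mathbb R^3$ be the inner facet normals of a three-dimensional polyhedral cone with $m$ facets. Let
   $$S=\bigcap_{k=1}^mZ_k,\qquad Z_k=\{(s,x)\in\mathbb R\times\mathbb R^3\mid s^{2k}\le a_k^Tx\}.$$
   These convex polynomial constraints satisfy Assumption 1. Choose $e^k$ in the relative interior of the $k$th facet, choose $v^k$ with $a_k^Tv^k=1$, and put $d^k=(0,e^k)$. Then $S+\mathbb Rd^k=Z_k$. If $k<l$, the points $(s,\ s^{2k}v^k+s^{2k+1}e^k)$ lie in $Z_k\setminus Z_l$ for large $s$, so $d^k\in(Z_k\setminus Z_l)_\infty$. By (4), $I(d^k)\ne I(d^l)$ in any description as in (a). Hence $r\ge\log_2m$.

## 4 Linearly Receding Constraints

We turn to the two stronger assumptions of [18, Sec. 4], again for real-valued functions.

**Assumption 2** The function $f:\mathbb R^n\to\mathbb R$ is lsc and, for each AND $d$ of $f$, there is a $\theta\le0$ with $f(x+\alpha d)=f(x)+\alpha\theta$ for all $x\in\mathbb R^n$ and $\alpha\in\mathbb R$.

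**Assumption 3** We have $f(x)=h(Ax)+b^Tx+c$, where $h$ is real-valued and lsc and, as $\|y\|\to\infty$,

$$\text{either}\quad\text{(i) } b=0\text{ and }h(y)\to\infty\qquad\text{or}\quad\text{(ii) } b\ne0\text{ and }h(y)/\|y\|\to\infty.$$

We call $h$ *supercoercive* if $h(y)/\|y\|\to\infty$ as $\|y\|\to\infty$. Assumption 3 implies Assumption 2 by [18, Lemma 4]. The extra growth condition imposed on $h$ there holds automatically, because our $h$ is bounded below.

For these assumptions we allow auxiliary variables, and we obtain a characterization that needs no semialgebraicity. We first decompose vectors in a way that respects several cones at once.

**Lemma 6** Let $K_1,\dots,K_p\subseteq\mathbb R^n$ be polyhedral cones. There exist vectors $d_1,\dots,d_m$, a constant $\kappa$, and a mapping $\lambda:\mathbb R^n\to\mathbb R^m_+$ such that, for all $x$ and $l$,

$$x=\sum_{j=1}^m\lambda_j(x)d_j,\qquad\sum_{j:\,d_j\notin K_l}\lambda_j(x)\le\kappa\operatorname{dist}(x,K_l).$$

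**Proof.** Write $K_l=\{x\mid a_{li}^Tx\le0\text{ for all }i\}$, and put $\psi_l(x)=\sum_i\max\{0,a_{li}^Tx\}$. The function $\psi_l$ is nonnegative and Lipschitz, and it vanishes exactly on $K_l$. Prescribing a weak sign for each $a_{li}^Tx$ gives finitely many polyhedral cones that cover $\mathbb R^n$. On each of them, every $\psi_l$ is linear. Let $d_1,\dots,d_m$ list generators of all these cones. Write each $x$ as a nonnegative combination of the generators of one cone containing it. Then $\sum_j\lambda_j(x)\psi_l(d_j)=\psi_l(x)$, which gives the bound. ■

**Proposition 2** For a nonempty set $S\subseteq\mathbb R^n$, the following are equivalent.

(a) $S$ is a linear image of the solution set of finitely many inequalities $f_i\le0$, with each $f_i$ satisfying Assumption 3.

(b) The same holds with Assumption 2 in place of Assumption 3.

(c) $S$ is polyhedrally receding.

**Proof.** We have noted that (a) implies (b).

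(b) ⇒ (c). Let $f$ satisfy Assumption 2, with $T=\{x\mid f(x)\le0\}\neq\emptyset$. Let $V$ be the set of $v$ for which some $\theta(v)\in\mathbb R$ satisfies $f(x+\alpha v)=f(x)+\alpha\theta(v)$ for all $x$ and $\alpha$. Then $V$ is a subspace and $\theta$ is linear on $V$. By Assumption 2, $T_\infty=\{v\in V\mid\theta(v)\le0\}$. This cone is polyhedral, and $T+T_\infty=T$. For $d\in T_\infty$, the set $T+\mathbb Rd$ is $T$ or $\mathbb R^n$. So $T$ is polyhedrally receding by Lemma 1, and Lemma 2 gives (c).

(c) ⇒ (a). Let $Z\in\mathcal Z(S)$, and let $d$ lie in the relative interior of a face $F$ of $Z_\infty$. Since $Z+F=Z$, we have $Z+\mathbb Rd=Z+\operatorname{span}F$. There are finitely many faces, so $\mathcal Z(S)$ is finite.

Apply Lemma 6 to the cones $Z_\infty$, $Z\in\mathcal Z(S)$, and let $D$ be the matrix with columns $d_1,\dots,d_m$. Each cylinder $Z$ partitions the indices into

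$$I=\{j\mid d_j\in L_Z\},\qquad J=\{j\mid d_j\in Z_\infty\setminus L_Z\},\qquad N=\{j\mid d_j\notin Z_\infty\}.$$

Subscripts $I,J,N$ denote the corresponding columns or components. Define

$$\eta(s)=(s-1/s)^2\ \text{ for }s\ne0,\qquad\eta(0)=0.$$

This function is nonnegative, lsc and supercoercive, and it maps $(0,1]$ onto $[0,\infty)$. We apply it to vectors componentwise. Our system has variables $(w,\lambda)\in\mathbb R^m\times\mathbb R^m$. It consists of

$$\eta(w_j)\le\lambda_j,\qquad j=1,\dots,m,\tag{5}$$

and one further constraint for each cylinder. The role of $w$ is to record a lower bound on $\lambda$ in a bounded variable, which a supercoercive function can then read.

*Step 1: a growth estimate.* Fix $Z\in\mathcal Z(S)$, and let $\Gamma$ be the closure of $\{(\lambda_J(x),\lambda_N(x))\mid x\in S\}$. We claim that for each $\epsilon>0$ there is a $\gamma_\epsilon$ such that all $(\lambda_J,\lambda_N)\in\Gamma$ satisfy

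$$D_J\lambda_J+D_N\lambda_N\in Z,\qquad\|\lambda_N\|_1\le\epsilon\|\lambda_J\|_1+\gamma_\epsilon.\tag{6}$$

For $x\in S$, the point $z=D_J\lambda_J(x)+D_N\lambda_N(x)$ differs from $x$ by an element of $L_Z$. So $z\in Z$, and Lemma 6 gives $\|\lambda_N(x)\|_1\le\kappa\operatorname{dist}(z,Z_\infty)$. By the definition of the horizon cone, for each $\delta>0$ the function $\operatorname{dist}(z,Z_\infty)-\delta\|z\|$ is bounded above on $Z$. Also $\|z\|\le(\|\lambda_J(x)\|_1+\|\lambda_N(x)\|_1)\max_j\|d_j\|$. Taking $\delta$ small and passing to the closure gives (6).

If $J=\emptyset$, then $\Gamma$ is compact, and we take as the constraint for $Z$

$$\operatorname{dist}(\lambda_N,\Gamma)\le0.\tag{7}$$

We omit it if $N$ is empty as well. In Steps 2 and 3 we assume that $J\ne\emptyset$.

*Step 2: a truncation property.* For $k\in\mathbb N^J$ and an integer $t\ge1$, let $k\wedge t$ have components $\min\{k_j,t\}$. Let $Y_t$ be the set of $y\in\mathbb R^n$ such that

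$$y+D_Jk\in Z\quad\Longrightarrow\quad y+D_J(k\wedge t)\in Z\qquad\text{for all }k\in\mathbb N^J.\tag{8}$$

For each $y$, the set $\{k\in\mathbb N^J\mid y+D_Jk\in Z\}$ is closed under increasing $k$. It has finitely many minimal elements by Dickson's lemma [7]. Hence $y\in Y_t$ for all large $t$.

For $k\in\{0,\dots,t\}^J$, the set $Z^k=Z+\operatorname{span}\{d_j\mid k_j=t\}$ is a cylinder of $S$, so it is closed. We have $y+D_Jk\in Z^k$ exactly when $y+D_Jk'\in Z$ for some $k'\in\mathbb N^J$ with $k'\wedge t=k$. Therefore

$$Y_t=\bigcap_{k\in\{0,\dots,t\}^J}\{y\mid y+D_Jk\in Z\ \text{ or }\ y+D_Jk\notin Z^k\}.$$

Each set in this finite intersection is the union of a closed set and an open set. So $Y_t$ is a countable union of compact sets.

*Step 3: the constraint for $Z$.* For $q=(w_J,\lambda_N)$, put $y(q)=D_J\eta(w_J)+D_N\lambda_N$, and define

$$h^1(q)=\begin{cases}\|\eta(w_J)\|_1&\text{if }w_J\in(0,1]^J\text{ and }(\eta(w_J),\lambda_N)\in\Gamma,\\ \infty&\text{otherwise.}\end{cases}$$

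By (6), $h^1$ has compact level sets, and $\|q\|_1\le|J|+\epsilon h^1(q)+\gamma_\epsilon$. So $h^1$ is lsc and supercoercive.

The space of all $q$ is a countable union of compact sets on each of which $\eta(w_J)$ is continuous. By Step 2, it is therefore covered by compact sets $Q_1,Q_2,\dots$ such that, for each $l$, $\eta(w_J)$ is bounded on $Q_l$ and $y(Q_l)\subseteq Y_{t_l}$ for some $t_l$. Choose $\beta_l\ge l$ with $\beta_l\ge\|\eta(w_J)\|_1+|J|\,t_l$ on $Q_l$, and define

$$h^2(q)=\|q\|^2+\min\{\beta_l\mid q\in Q_l\}.$$

The level sets of the second term are finite unions of compact sets. So $h^2$ is real-valued, lsc and supercoercive, and the same is true of $\min\{h^1,h^2\}$. We take as the constraint for $Z$

$$\min\{h^1(q),h^2(q)\}\le\sum_{j\in J}\lambda_j.\tag{9}$$

The constraints (5), (7) and (9) all satisfy Assumption 3.

*Step 4: the image of the solution set under $(w,\lambda)\mapsto D\lambda$ is $S$.* Given $x\in S$, take $\lambda=\lambda(x)$ and choose $w\in(0,1]^m$ with $\eta(w)=\lambda$. Then (5) and (7) hold, and (9) holds because $h^1(q)=\sum_{j\in J}\lambda_j$.

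Conversely, let $(w,\lambda)$ satisfy all the constraints. Put $k_j=\lfloor\lambda_j-\eta(w_j)\rfloor\in\mathbb N$ and $\mu_j=\eta(w_j)+k_j\le\lambda_j$. We show, by downward induction on $\dim L_Z$, that

$$x_Z:=D_J\mu_J+D_N\lambda_N\in Z\qquad\text{for every }Z\in\mathcal Z(S).$$

If $J=\emptyset$, this follows from (7) and (6). Otherwise $x_Z=y(q)+D_Jk_J$. If $h^1(q)<\infty$, then $y(q)\in Z$ by (6), and so $x_Z\in Z$.

In the remaining case, (9) gives $h^2(q)\le\sum_{j\in J}\lambda_j$. Hence there is an integer $t$ with $y(q)\in Y_t$ and $\sum_{j\in J}(\lambda_j-\eta(w_j))\ge|J|\,t$. So $k_i\ge t$ for some $i\in J$. The cylinder $Z'=Z+\mathbb Rd_i$ has $\dim L_{Z'}>\dim L_Z$, so $x_{Z'}\in Z'$ by induction. Its index sets satisfy $I'\supseteq I$ and $N'\subseteq N$. In the difference $x_Z-x_{Z'}$, the coefficient of $d_j$ is therefore zero for $j\in N'$ and nonnegative for $j\in J'$. Thus $x_Z-x_{Z'}\in Z'_\infty$, and $x_Z\in Z'$.

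It follows that $x_Z+\nu d_i\in Z$ for some $\nu\in\mathbb N$. Adding $\nu$ to $k_i$ does not change $k_J\wedge t$, because $k_i\ge t$. So (8) gives $y(q)+D_J(k_J\wedge t)\in Z$, and hence $x_Z\in Z$. This completes the induction.

Finally, take $Z=S$. Then $D\lambda-x_S=D_I\lambda_I+D_J(\lambda_J-\mu_J)\in S_\infty$, so $D\lambda\in S$. ■

The functions $h$ built in this proof are in general discontinuous and nonconvex, as Assumption 3 permits. The auxiliary variables cannot be avoided, as the next example shows.

**Example 5** The set $S=\{x\in\mathbb R^2\mid x_1^2\le x_2\}+\{x\in\mathbb R^2\mid x_2^2\le x_1\}$ satisfies (a), and $S_\infty$ contains both coordinate vectors. So a function that satisfies Assumption 2 and is nonpositive on $S$ must be affine. But $S$ is not polyhedral, since $c^Tx$ is bounded below on $S$ only for $c=0$ and for $c$ in the open positive quadrant.

## 5 Further Applications

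We now specialize to convex sets. A *flat asymptote* of $C$ is an affine set that is disjoint from $C$ but at distance zero from it. A closed convex set recedes along all its asymptotic directions, so a nonempty convex set is fully receding exactly when all its linear images are closed. By [13, Thm. 1], this closedness is equivalent to each of conditions (a) and (b) below. Prop. 1 therefore gives the following result.

**Proposition 3** For a nonempty closed convex semialgebraic set $C$, the following are equivalent.

(a) $C$ has no flat asymptote.

(b) Every quadratic function that is quasi-convex and bounded below on $C$ attains its infimum on $C$.

(c) $C$ is described by finitely many constraints satisfying Assumption 1.

Thus the constraint hypothesis of [18] accounts for every semialgebraic closed convex set with property (b). By Example 2, this would be false if only convex constraints were admitted.

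For sets defined by linear matrix inequalities, the special form (1) already suffices. A *spectrahedron* is a set $\{x\mid G_0+G(x)\succeq0\}$, where $G_0$ is symmetric and $G$ is a linear mapping into the symmetric matrices.

**Proposition 4** A nonempty spectrahedron $C$ has no flat asymptote if and only if it is a linear image of a finite system satisfying Assumption 3. In that case, $C_\infty$ is polyhedral.

**Proof.** By Prop. 2, it suffices to show that a fully receding spectrahedron $C$ is polyhedrally receding. We use a standard reduction [15]. Translate $C$ so that $0$ is in its relative interior. Then $G_0+G(x)$ vanishes on $\ker G_0$ for all $x\in C$. Restricting $x$ to the span of $C$, and the matrices to $(\ker G_0)^\perp$, we may assume that $G_0\succ0$.

Let $d\in K=C_\infty=\{v\mid G(v)\succeq0\}$. Let the columns of $R$ form a basis of $\ker G(d)$, and put

$$Z=\{x\mid R^T(G_0+G(x))R\succeq0\},$$

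with $Z=\mathbb R^n$ if the kernel is trivial. Then $C+\mathbb Rd\subseteq Z$. By a Schur complement, every $x$ that satisfies this matrix inequality strictly lies in $C+\mathbb Rd$. Such points are dense in $Z$, because $0$ is one of them. Since $C+\mathbb Rd$ is closed, it equals $Z$.

We have $L_Z=\{v\mid R^TG(v)R=0\}$. Therefore

$$K\cap L_Z=\{v\in K\mid\ker G(d)\subseteq\ker G(v)\}=\{v\in K\mid d-\epsilon v\in K\text{ for some }\epsilon>0\},$$

which is the smallest face of $K$ containing $d$. By Lemma 4, only finitely many sets $Z$ occur. So $K$ has finitely many faces, and it is polyhedral by [16, Thm. 19.1].

Each $Z$ is again a fully receding spectrahedron, so the same argument applies to every cylinder of $C$. Lemma 1 completes the proof. ■

Example 1 shows that Prop. 4 does not extend to all convex semialgebraic sets.
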